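# Upper Bounds and Cut Sharing Can Slow Down Robust Dual Dynamic Programming Exponentially

Claude

*Autonomous unpublished manuscript*

Robust dual dynamic programming (RDDP) departs from nested Benders' decomposition in two ways: upper bounds select the scenarios to be examined, and all scenarios share their cuts. We show that either device can backfire. For every $\nu\ge1$ we construct two three-stage linear instances of encoding length polynomial in $\nu$, and we count the iterations until the lower bound is exact. The first instance has one state variable and two scenarios. Nested Benders' decomposition needs two iterations, whereas RDDP needs more than $2^\nu$. The second has two state variables and four scenarios. Without cut sharing, $O(\nu)$ iterations suffice. With cut sharing, nested Benders' decomposition, RDDP and, with high probability, stochastic dual dynamic programming (SDDP) all need more than $2^\nu$. The bounds hold however ties are broken, provided that the first forward pass, which has no cuts, minimizes the stage costs. Two state variables are the threshold for the second effect. With one state variable, a fixed horizon and basic subproblem solutions, the expected iteration counts of nested Benders' decomposition and SDDP are polynomial in the encoding length and the number of trajectories.

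*Key words:* robust optimization, multi-stage problems, dual dynamic programming, cut sharing, iteration complexity

## 1. Introduction

We consider decomposition methods for the multi-stage robust optimization problem

$$
v^\star=\min\{q_1^\top x_1+\mathcal Q_2(x_1):\ W_1x_1\ge h_1\},\tag{1}
$$

where $\mathcal Q_{T+1}=0$ and, for $t=2,\dots,T$,

$$
\begin{aligned}
\mathcal Q_t(x_{t-1})&=\max_{\xi_t\in\Xi_t}Q_t(x_{t-1};\xi_t),\\
Q_t(x_{t-1};\xi_t)&=\min\{q_t^\top x_t+\mathcal Q_{t+1}(x_t):\ T_t(\xi_t)x_{t-1}+W_tx_t\ge h_t(\xi_t)\}.
\end{aligned}\tag{2}
$$

Nested Benders' decomposition (Birge 1985) processes all trajectories of extreme points of the sets $\Xi_t$ in each iteration, and it keeps a separate pool of cuts at each node of the resulting tree. The *robust dual dynamic programming* (RDDP) scheme of Georghiou, Tsoukalas and Wiesemann (2019), henceforth GTW, makes two economies. It follows one trajectory per iteration, which it selects through upper bounds on the functions $\mathcal Q_t$. It also keeps only one pool per stage, as does stochastic dual dynamic programming (SDDP; Pereira and Pinto 1991, Infanger and Morton 1996).

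GTW prove that RDDP terminates finitely. They compare its upper bounds with the bounds in branch-and-bound, and their Remark 6 describes cut sharing as an acceleration. This suggests that RDDP can at worst fall back on enumeration, so that it should be competitive with nested Benders' decomposition when there are only a few trajectories. We ask whether this is true: *how much can each of the two economies cost?*

Existing complexity results do not answer this question. Lan (2022), Zhang and Sun (2022) and Forcier and Leclère (2023) bound the number of iterations needed for accuracy $\varepsilon$, and Zhang and Sun (2020) cover robust problems. For a fixed state dimension $d$, these bounds are polynomial in $1/\varepsilon$. Leclère (2026) shows that SDDP with random sampling is also polynomial in the horizon for stochastic programs, and Barros et al. (2026) give dimension-free bounds for deterministic problems. All of these bounds grow exponentially in the number of correct digits, even for $d=1$.

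On the negative side, the Nemirovski–Nesterov example for Kelley's method is exponential in the dimension (Nesterov 2004, §3.3). The closest result to ours is the lower bound of order $(T/\varepsilon)^{d/2-1}$ for convex problems by Zhang and Sun (2022). It requires $d\ge3$, and it is not a comparison between shared and separate pools. In a related spirit, Zhang and Sandholm (2024) give exponential lower bounds for the double oracle method in zero-sum games. We know of no earlier proof that cut sharing can cause an exponential slowdown.

We prove three results under the conventions of Section 2. The instances in the first two have three stages, uncertain right-hand sides only, and encoding length polynomial in $\nu$.

1. **Upper bounds can mislead.** With one state variable and two trajectories, RDDP can need more than $2^\nu$ iterations where nested Benders' decomposition needs two (Theorem 1).
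2. **Cut sharing can be exponentially harmful.** With two state variables and four trajectories, sharing can raise the iteration count from at most four to more than $2^\nu$. A variant of the instance also traps SDDP, while separate pools need $O(\nu)$ iterations (Theorem 2). The comparison carries over to risk-neutral stochastic programs.
3. **The second effect needs two state variables.** With one state variable and a fixed horizon, nested Benders' decomposition and, in expectation, SDDP are polynomial in the encoding length and the number of trajectories (Theorem 3). By the first result, RDDP has no such guarantee.

Section 2 defines the algorithms, Sections 3–5 prove the three results, and Section 6 concludes.

**Notation.** We write $\operatorname{conv}$ for the convex hull and $\operatorname{ext}$ for the set of extreme points. Remark and section numbers of GTW refer to their manuscript and its e-companion.

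## 2. Problem Formulation

### 2.1. Assumptions

We work in the setting of the main part of GTW, with rational data.

**(A1) Data.** The vectors $q_t$ and matrices $W_t$ are deterministic, and $T_t$ and $h_t$ are affine in $\xi_t$.

**(A2) Uncertainty.** Each $\Xi_t$ is a polytope, and the uncertainty set is their product.

**(A3) Recourse.** The feasible region of each stage is nonempty and bounded, whatever feasible decisions were taken before.

The functions $\mathcal Q_t$, $Q_t(\cdot;\xi_t)$ and $Q_t(x_{t-1};\cdot)$ are then convex. It therefore suffices to consider the *scenarios* $\xi_t\in\operatorname{ext}\Xi_t$. A *trajectory* consists of one scenario for each stage, and $S$ denotes the number of trajectories. The *state variables* of stage $t$ are the components of $x_t$ that appear in stage $t+1$. As in Remark 4 of GTW, cost to-go functions and their bounds are functions of the state variables only.

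### 2.2. Decomposition Schemes

The lower bound $\underline{\mathcal Q}_t$ is the maximum of a *pool* of cuts, which is initially empty. The upper bound $\overline{\mathcal Q}_t$ is the lower convex envelope of the upper estimates recorded at past trial states, and it is $+\infty$ outside their convex hull. Both bounds are zero for $t=T+1$. Replacing $\mathcal Q_{t+1}$ in (2) with these bounds gives the problems $\underline Q_t(x_{t-1};\xi_t)$ and $\overline Q_t(x_{t-1};\xi_t)$.

An iteration first solves (1) with $\underline{\mathcal Q}_2$ in place of $\mathcal Q_2$. A forward pass then computes trial decisions from the problems $\underline Q_t$ for $t=2,\dots,T-1$. A backward pass solves these problems for $t=T,\dots,2$ and derives cuts from their dual solutions. A cut is added if it raises $\underline{\mathcal Q}_t$ at the trial state. We compare the four schemes in Sections 3 and 4 of GTW.

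- **Nested Benders' decomposition with separate pools** treats all nodes of the scenario tree in both passes. Each node has its own pool.
- **Nested Benders' decomposition with shared pools** does the same with one pool per stage.
- **SDDP** has one pool per stage. Its forward pass samples the scenarios uniformly and independently. Its backward pass takes the cut from a scenario that maximizes $\underline Q_t(x_{t-1};\cdot)$.
- **RDDP** has one pool per stage. Each of its passes selects a scenario that maximizes the current $\overline Q_t(x_{t-1};\cdot)$. The backward pass records the maximum as an upper estimate and takes the cut from that scenario.

We use the following conventions.

**(C0)** While a pool is empty, which happens only in the first forward pass, the decision minimizes the stage cost.

**(C1)** Maximizations over $\Xi_t$ return extreme points.

**(C2)** Linear programs return basic primal and dual solutions.

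Conventions (C1) and (C2) are those used in the convergence proof of GTW. They allow any extreme point where we impose (C0). Our choice is the one that results from a constant initial lower bound, as in their Section EC.3. All remaining ties may be broken arbitrarily, but without knowledge of future samples.

The *lower bound* of a scheme is the optimal value of its first-stage problem. Its *iteration count* is the number of iterations after which the lower bound first equals $v^\star$. We let nested Benders' decomposition and SDDP run without a stopping rule. RDDP cannot terminate before its lower bound is exact.

### 2.3. Compact Parabolas

Both constructions use the polygon $\Pi_N=\operatorname{conv}\{(n,n^2):n=1,\dots,N\}$. The next lemma is known. It rests on the reflection technique of Ben-Tal and Nemirovski (2001) and Kaibel and Pashkovich (2011); see Bogomolov et al. (2015).

**Lemma 1 (Compact Description).** *For $N=2^\nu$, the polygon $\Pi_N$ is an affine image of a polytope with $O(\nu)$ variables and constraints, where all coefficients have $O(\nu)$ bits.*

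*Proof.* We have $\Pi_1=\{(1,1)\}$ and

$$
\Pi_{2N}=\{(\alpha+\theta,\ \beta+(2N+1)\theta):\ (\alpha,\beta)\in\Pi_N,\ 0\le\theta\le2N+1-2\alpha\}.
$$

Indeed, the two vertices $(\alpha,\beta,\theta)$ that lie above $(n,n^2)$ are mapped to $(n,n^2)$ and $(2N+1-n,(2N+1-n)^2)$. □

Let $\varphi_0,\varphi_1,\varphi_2$ be affine functions. By Lemma 1 and linear programming duality, $\max_{1\le n\le N}\{\varphi_0(y)+n\varphi_1(y)+n^2\varphi_2(y)\}$ is the value of a linear minimization problem of polynomial size in which $y$ enters only the right-hand side. The same holds for a maximum of polynomially many such functions. Bounds of polynomial bit length make the feasible region bounded without changing the value on a neighborhood of the reachable states.

We can thus use such a maximum as $\mathcal Q_3$ in a deterministic third stage. If one affine piece is strictly the largest at a trial state, then the cut generated there is that piece.

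## 3. The Price of the Upper Bounds

Our first instance exploits that RDDP selects its scenario anew in the backward pass. The forward pass follows the true worst-case scenario and lowers its upper bound slightly. A harmless scenario then has the larger upper bound and supplies the cut. This cut moves the first-stage decision by one unit, which restores the previous order of the upper bounds.

Let $N=2^\nu$, $X=8N^2$ and $R=4X$, and define

$$
g(y)=\max_{n=1,\dots,R}(2ny-n^2),\qquad \Delta(s)=(X-2s)R+X\left(s-\tfrac12\right)=4X^2-\tfrac X2-7Xs .
$$

We call $2ny-n^2=y^2-(y-n)^2$ the *tangent at $n$*. Among any set of tangents, the largest at $y$ is the one whose $n$ is nearest to $y$. The instance has $\Xi_2=[0,1]$ and the stages

$$
\begin{aligned}
&\text{stage 1:}&&\text{cost } b-2s,&&(s,b)\in\Pi_N,\\
&\text{stage 2:}&&\text{cost } z-y,&&\max\{s,\xi X-s\}\le y\le R,\quad \max\{0,\Delta(s)-\xi XR\}\le z\le XR,\\
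&\text{stage 3:}&&\mathcal Q_3(y)=y+g(y).
\end{aligned}\tag{3}
$$

The state variables are $s$ in stage 1 and $y$ in stage 2.

**Theorem 1 (Misleading Upper Bounds).** *For $\nu\ge1$, instance (3) has two trajectories, one state variable per stage and encoding length polynomial in $\nu$. Under (C0)–(C2), the lower bound of RDDP after $2^\nu+1$ iterations is less than $2^{-\nu}v^\star$, where $v^\star>0$. The iteration count of nested Benders' decomposition, with separate or shared pools, is at most two. That of SDDP is at most three in expectation.*

*Proof.* Write the bounds on $\mathcal Q_3$ as $y+\underline g(y)$ and $y+\overline g(y)$. For $s$ in a neighborhood of $[1,N]$ we have $3X^2<\Delta(s)<XR$. All tangents are strictly increasing. Hence, once the pool contains a tangent, scenario 0 chooses $y=s$, scenario 1 chooses $y=X-s$, and

$$
\underline Q_2(s;0)=\Delta(s)+\underline g(s),\qquad \underline Q_2(s;1)=\underline g(X-s).\tag{4}
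$$

The same formulas hold for $Q_2$ with $g$ in place of $\underline g$. Since $g(X-s)\le X^2$, scenario 0 is always the worst case, and $v^\star>3X^2$. By (C0), the first iteration of every scheme has $s=1$ and $y=R$, and it adds the tangent at $R$.

*RDDP.* In the first backward pass, $\overline g$ is finite only at $R$. The two upper bounds are $\Delta(1)+R^2$ and $R^2$, so scenario 0 supplies the cut

$$
\kappa_0(s)=-12X^2+X\left(s-\tfrac12\right).
$$

We claim that for $n=1,\dots,N$, iteration $n+1$ has $s=y=n$ and adds the cut

$$
\kappa_n(s)=2n(X-s)-n^2 .
$$

Note that $\kappa_0<\kappa_1<\dots<\kappa_N$ on $[1,N]$. By induction, iteration $n+1$ therefore minimizes $b-2s+\kappa_{n-1}(s)$ over $\Pi_N$. The unique minimizer is $(n,n^2)$.

If $n=1$, the upper bounds are the two values just computed, and the forward pass selects scenario 0. In general, suppose that the visited values of $y$ are $1,\dots,m$ and $R$, where $1\le m\le n$. Then $\overline g$ is affine on $[m,R]$ with slope $R+m$, and

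$$
\overline Q_2(n;1)-\overline Q_2(n;0)=(X-2n)(R+m)-\Delta(n)=X\left(m-n+\tfrac12\right)-2nm .\tag{5}
$$

For $n\ge2$ the forward pass has $m=n-1$, and (5) is negative. Thus scenario 0 is selected, $y=n$ is visited, and the tangent at $n$ is added.

The backward pass has $m=n$, and (5) equals $X/2-2n^2>0$. Thus scenario 1 supplies the cut. The visited point nearest to $X-n$ is $n$, so by (4) the cut is $\kappa_n$. This proves the claim.

After $N+1$ iterations, the lower bound is at most $\kappa_N(1)<2NX<v^\star/N$.

*The other schemes.* In the first iteration, scenario 1 gives the cut $-8X^2-8Xs$. It exceeds $\kappa_0$ on $[1,N]$, so each scheme adds it. The first-stage cost has slope less than $2N$ along the lower boundary of $\Pi_N$, so the second iteration has $s=N$.

As long as $s=N$, the visited values of $y$ are $N$ or $X-N$. Every new cut for $\mathcal Q_2$ then uses one of these two tangents and, by (4), has slope at most $-2N$. Hence $s=N$ in all later iterations. The lower bound is exact as soon as one of these iterations follows scenario 0. □

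This argument uses that RDDP takes a cut only from the scenario selected in the backward pass. It does not cover the variant in Remark EC.1 of GTW, which also adds cuts in the forward pass. The next construction covers that variant too, since its first stage is trivial and its last stage is deterministic.

## 4. The Price of Cut Sharing

We arrange four scenarios in a ring and index them by $a$ modulo 4. Scenario $a$ chooses a point of a polygon $P_a$ with exponentially many vertices. The cut that scenario $a+1$ finds at its $m$-th vertex moves the minimizer of scenario $a$ to its $(m+1)$-st vertex. The cut found there moves scenario $a-1$ in turn.

A scenario that is left alone stays near one vertex for a few iterations and then discovers a cut that leads directly to the last vertex. With a shared pool, each scenario is moved on before this happens.

### 4.1. Construction

Fix integers $\nu\ge1$ and $k\ge0$, and set

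$$
N=2^\nu,\qquad M=2^{\nu+k},\qquad \eta=M^{-C},\qquad h=2\eta^4,\qquad \Lambda=\eta^{-12}.
$$

Here $C$ is a sufficiently large absolute integer constant. We write $\tilde O(x)$ for a quantity of absolute value at most $M^cx$, where $c$ is an absolute constant that does not depend on $C$. Thus $\tilde O(\eta)$ is negligible compared with $1/N$ and $4^{-k}$.

The state is $y=(y_1,y_2)$. For $a=1,2$, define the affine functions

$$
\begin{aligned}
\lambda_1&=y_2,& w_1&=y_2,& \sigma_1&=\eta+\frac{(3+h)(y_2-1)-(1-h)(y_1-2)}{2\eta^4},\\
\lambda_2&=y_1-1,& w_2&=2-y_1,& \sigma_2&=\eta+\frac{(1-h)(y_2-1)-(1+h)(y_1-2)}{2\eta^6},
\end{aligned}
$$

and the affine coordinate systems

$$
\begin{aligned}
Y_1(s,r)&=(2,1)+\eta^4s\,(1,1)+\eta^{12}r\,(1,0),\\
Y_2(s,r)&=(1+h,-h)+\eta^6s\,(-1,1)-\eta^{12}r\,\left(\tfrac45,\tfrac15\right).
\end{aligned}
$$

The objects with indices 3 and 4 arise by reflection in the origin. That is, $Y_{a+2}=-Y_a$ and $\lambda_{a+2}(y)=\lambda_a(-y)$, and likewise for $w$ and $\sigma$. When we discuss scenario $a$, the coordinates $(s,r)$ of a point are those given by $Y_a$. They satisfy $r=\Lambda(\lambda_{a+1}-\lambda_a)$.

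*Stage 1* has a single decision, which is fixed to zero.

*Stage 2.* In scenario $a$, we choose $y\in P_a=\operatorname{conv}\{e_a,v_{a,1},\dots,v_{a,N}\}$ at the affine cost $c_a(y)$, where

$$
e_a=Y_a(0,\Lambda),\qquad v_{a,n}=Y_a\left(n,\,8n^2-2+\tfrac nN\right),\qquad c_a=-\Lambda\lambda_{a+1}+2\eta^2(r-16s).
$$

To bring this into the form (2), let $\Xi_2$ be the unit simplex in $\mathbb R^4$. Require $y=\sum_ay^a$ with $y^a\in\xi_aP_a$, and charge $\sum_a[c_a(y^a)+(\xi_a-1)c_a(0)]$ through an auxiliary variable. By Lemma 1, this takes $O(\nu)$ constraints, and $\xi$ enters only their right-hand sides.

*Stage 3.* We let $\mathcal Q_3=f$ be the maximum of four families of affine *pieces*. Family $a$ contains the *main pieces*

$$
\ell_{a,n}=\Lambda\lambda_a+16n\sigma_a-8n^2w_a,\qquad n=0,\dots,N.
$$

With $u_{a,n}=\ell_{a,n}-\Lambda\lambda_{a+1}+1$, it also contains

$$
\ell_{a,n,j}=\Lambda\lambda_{a+1}+2^{-j}\left(u_{a,n}-2^{-j}\right),\qquad n=1,\dots,N,\quad j=0,\dots,k.
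$$

Note that $\ell_{a,n,0}=\ell_{a,n}$. We call $n$ the *index* of a piece. The pieces with $j\ge1$ are *delay pieces*. They imitate Newton's method at a double root, and they are needed only for SDDP.

Every piece is affine in $(n,n^2)$. By Section 2.3, the instance therefore has encoding length polynomial in $\nu+k$. We denote it by $\mathcal I(\nu,k)$.

### 4.2. Analysis of a Single Visit

From the viewpoint of scenario $a$, the pieces $\ell_{a,n,j}$ are its *own pieces*, and the main pieces $\ell_{a+1,0},\dots,\ell_{a+1,N}$ are its *guides*. All other pieces, including $\ell_{a,0}$, are *remote*. By symmetry, it suffices to check statements about them for $a=1,2$.

Substitution gives the following exact formulas.

| Coordinates | $\sigma_a$ | $\sigma_{a+1}$ |
|---|---|---|
| $a=1$ | $\eta+(1+h)s-\frac{1-h}{2}\eta^8r$ | $\eta-2\eta^2s-\frac{1+h}{2}\eta^6r$ |
| $a=2$ | $\eta+s+\frac{3+5h}{10}\eta^6r$ | $\eta-2\eta^2s-\frac{1-5h}{10}\eta^8r$ |

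On $P_a$ we have $0\le s\le N$ and $r\ge6$, and both $w_a-1$ and $w_{a+1}$ are $\tilde O(\eta^4+\eta^{12}r)$. Hence, on $P_a$,

$$
u_{a,n}=1+16ns-8n^2-r+\tilde O(\eta+\eta^6r),\tag{6}
$$

$$
\ell_{a+1,m}-\Lambda\lambda_{a+1}=16m\eta-32m\eta^2s+\tilde O(\eta^4+\eta^6r).\tag{7}
$$

In particular,

$$
u_{a,n}(v_{a,i})=3-\tfrac iN-8(n-i)^2+\tilde O(\eta).\tag{8}
$$

We also need a coarser description. On the square $[-4,4]^2$, which contains all four polygons, every piece of family $b$ equals

$$
\Lambda\left(\beta\lambda_b+(1-\beta)\lambda_{b+1}\right)+\tilde O(\eta^{-6}),\tag{9}
$$

where $\beta=1$ for main pieces and $\beta=2^{-j}$ for delay pieces. Table 1 lists the values of the functions $\lambda_b$.

| Point | $\lambda_1$ | $\lambda_2$ | $\lambda_3$ | $\lambda_4$ | Error |
|---|---|---|---|---|---|
| $v_{1,n}$ | $1$ | $1$ | $-1$ | $-3$ | $\tilde O(\eta^4)$ |
| $e_1$ | $1$ | $2$ | $-1$ | $-4$ | $0$ |
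| $v_{2,n}$ | $-h$ | $h$ | $h$ | $-2-h$ | $\tilde O(\eta^6)$ |
| $e_2$ | $-1/5$ | $-4/5$ | $1/5$ | $-6/5$ | $\tilde O(\eta^4)$ |

**Table 1.** The functions $\lambda_b$ at the points that span $P_1$ and $P_2$.

**Lemma 2 (Order of the Pieces).** *The following statements hold for every scenario $a$.*

1. *At points of $P_a$ with $r\le20N^2$, consecutive guides increase by at least $\eta$, and all guides equal $\Lambda\lambda_{a+1}+\tilde O(\eta)$. At $e_a$, the unique largest piece is $\ell_{a+1,0}$.*
2. *On $P_a$, every remote piece lies strictly below every guide.*
3. *The unique minimizer of $c_a+\ell_{a+1,m}$ over $P_a$ is $v_{a,n}$ with $n=\min\{m+1,N\}$.*
4. *At $v_{a,n}$, the unique largest piece is $\ell_{a,n}$, and own pieces with other indices lie strictly below every guide. Moreover, $(c_a+f)(v_{a,n})=2-n/N+\tilde O(\eta)$.*
5. *We have $c_a+f\ge3$ at $e_1,\dots,e_4$ and at all points $v_{b,n}$ with $b\ne a$.*

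*Proof.* The first sentence of part 1 follows from (7). At $e_a$ we have $\sigma_{a+1}\le-\eta^{-4}/20$ and $|w_{a+1}|\le1$, so $\ell_{a+1,0}$ is the unique largest guide. In (9), every piece that is not a guide puts weight at least $2^{-k}$ on functions $\lambda_b$ with $b\ne a+1$. These are at most $\lambda_{a+1}-1/3$ at $e_a$. Every such piece therefore lies below every guide at $e_a$.

For part 2, it remains to check the points $v_{a,i}$. There the smallest guide is $\Lambda\lambda_{a+1}$, which exceeds $\ell_{a,0}=\Lambda\lambda_a$ by $r\ge6$. Every other remote piece puts weight at least $2^{-k}$ on $\lambda_{a+2}$ and $\lambda_{a+3}$, which are at most $\lambda_{a+1}-h$. The deficit $2^{-k}\Lambda h=2^{1-k}\eta^{-8}$ outweighs the error in (9).

For part 3, equation (7) shows that $c_a+\ell_{a+1,m}$ is $\tilde O(\eta)$ at $v_{a,i}$. Up to a term independent of $i$, it equals

$$
16\eta^2\left[(i-m-1)^2+\tfrac{i}{8N}\right]+\tilde O(\eta^4).
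$$

At $e_a$ it equals $2\eta^{-10}+\tilde O(\eta^{-6})$.

Part 4 follows from (8) and parts 1 and 2, because $2^{-j}(u-2^{-j})$ is uniquely maximized by $j=0$ when $u>3/2$.

For part 5, write

$$
c_a+f=(1-2\eta^2)(f-\Lambda\lambda_{a+1})+2\eta^2(f-\Lambda\lambda_a)-32\eta^2s .
$$

Since every $\Lambda\lambda_b$ is a piece, both differences are nonnegative. By Table 1, one of them is at least $\Lambda h$ at each of the listed points. As $s=O(\eta^{-6})$ on $[-4,4]^2$, the sum is at least $4\eta^{-6}-O(\eta^{-4})\ge3$. □

A *visit* to scenario $a$ minimizes $c_a+\underline{\mathcal Q}_3$ over $P_a$. It adds a cut at the trial point if $f$ exceeds $\underline{\mathcal Q}_3$ there. We call a pool *regular* if it consists of pieces and if, together with any delay piece $\ell_{b,n,j}$, it contains $\ell_{b,n,j-1}$ and a guide of scenario $b$. If the pool contains guides of scenario $a$ and $m$ is their largest index, then the *target* of scenario $a$ is $\min\{m+1,N\}$.

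**Lemma 3 (Effect of a Visit).** *Consider a visit to scenario $a$ with a regular pool, and let $n$ be the target if it is defined. Whichever minimizer is chosen, the pool remains regular and the following statements hold.*

*(a) If the pool contains no guide of $a$, then the trial point is $e_a$ or $v_{a,1}$. It is $e_a$ if the pool is empty.*

*(b) If the pool contains a guide but not $\ell_{a,n}$, then the trial point is $v_{a,n}$, and $\ell_{a,n}$ is added.*

*(c) If the pool contains a guide and $\ell_{a,n,j}$ but not $\ell_{a,n,j+1}$, where $j<k$, then $\ell_{a,n,j+1}$ is added.*

*(d) If the pool contains a guide and $\ell_{a,n,k}$, then $\ell_{a+1,N}$ or nothing is added.*

*Proof.* For (a), note that $c_a=-\Lambda\lambda_{a+1}+\tilde O(\eta^{-10})$ on $P_a$. Let $a=1$. By Table 1, the functions $-\lambda_2$ and $\lambda_b-\lambda_2$, $b\ne2$, are smaller at $e_1$ than at every $v_{1,i}$ by at least $1/3$. By (9), the function $c_1$ and its sum with any piece in the pool are therefore uniquely minimized at $e_1$. The same then holds for the maximum of these sums.

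For $a=2$, this argument applies to $c_2$ and to the pieces of families 1 and 2. By regularity, the pool contains no piece of family 3. Two cases remain for a nonempty pool.

- Suppose that the pool meets family 1 or 2. It then contains a main piece of one of them, and it contains a main piece of family 1 if it contains a delay piece of family 4. Since $\lambda_4\le\min\{\lambda_1,\lambda_2\}-1/3$ on $P_2$, all its pieces of family 4 are redundant on $P_2$. The trial point is $e_2$.
- Otherwise, the pool consists of main pieces of family 4. Each function $c_2+\ell_{4,i}$ has slope $2\eta^{-6}+\tilde O(1)$ in $s$ and slope $3/5+\tilde O(\eta)$ in $r$. It is therefore uniquely minimized at $v_{2,1}$.

This proves (a).

Now let $m$ be the largest index of a guide in the pool. Let $F$ be the objective function of the visit after deleting the pieces $\ell_{a,n,\cdot}$ from the pool. We have $F\ge c_a+\ell_{a+1,m}$, with equality at $v_{a,n}$ by parts 1, 2 and 4 of Lemma 2. By part 3, $v_{a,n}$ is the unique minimizer of $F$ over $P_a$. Together with part 4, this proves (b).

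For (c) and (d), let $j$ be maximal such that $\ell_{a,n,j}$ is in the pool, and let $y$ be the trial point. We show that

$$
r\le20N^2\ \text{ at } y\qquad\text{and}\qquad u_{a,n}(y)=2^{-j}+\tilde O(\eta).\tag{10}
$$

Some piece $\ell_{a,n,i}$ with $i\le j$ attains the maximum of the pool at $y$. Otherwise $y$ would be a local minimizer of the convex function $F$, and hence equal to $v_{a,n}$, where $\ell_{a,n}$ is the largest piece. Comparing $\ell_{a,n,i}$ with $\ell_{a+1,m}$ and using (7), we obtain

$$
u_{a,n}(y)\ge2^{-j}-\tilde O(\eta+\eta^6r).
$$

By (6), this implies $r\le20N^2$ and the lower estimate in (10).

At the midpoint of $v_{a,1}$ and $v_{a,2}$, equation (8) shows that all own pieces lie below the guides. Hence $c_a+f=\tilde O(\eta)$ there. The optimality of $y$ gives $(c_a+\ell_{a,n,j})(y)\le\tilde O(\eta)$, which implies the upper estimate in (10).

For $n'\in\{1,\dots,N\}\setminus\{n\}$, we have $u_{a,n}+u_{a,n'}\le-1$ on $P_a$. Indeed, this holds at the points $v_{a,i}$ by (8) and at $e_a$ by (6). Own pieces with index $n'$ thus lie below the guides at $y$. For the own pieces with index $n$, equation (10) gives

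$$
(\ell_{a,n,i}-\Lambda\lambda_{a+1})(y)=4^{-j-1}-\left(2^{-i}-2^{-j-1}\right)^2+\tilde O(\eta).
$$

If $j<k$, then $\ell_{a,n,j+1}$ is the unique largest piece at $y$, which proves (c). If $j=k$, then $f(y)=\max\{\ell_{a,n,k}(y),\ell_{a+1,N}(y)\}$. In this case either the pool is exact at $y$, or $\ell_{a+1,N}$ is the unique largest piece. This proves (d). Each of the possible additions preserves regularity. □

### 4.3. Iteration Counts

We call a visit of type (d) an *escape*. Without one, the indices in the pool grow by at most one per iteration.

**Lemma 4 (Slow Progress).** *Suppose that a scheme with shared pools makes no escape in its first $i\le N$ iterations. Then all pieces in the pool have index at most $i-1$, and the lower bound is at most $v^\star-\eta$.*

*Proof.* By Lemmas 2 and 3, the first iteration adds only pieces of index 0, and each further iteration raises the largest index by at most one.

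At $v_{a,N}$, parts 1, 2 and 4 of Lemma 2 show that every piece of index less than $N$ is at most $\ell_{a+1,N}-\eta$. By part 3,

$$
\min_{P_a}\,(c_a+\underline{\mathcal Q}_3)\le\min_{P_a}\,(c_a+\ell_{a+1,N})-\eta\le\min_{P_a}\,(c_a+f)-\eta .\tag{11}
$$

The lower bound is at most the maximum of the left-hand sides over $a$. □

**Theorem 2 (Harmful Cut Sharing).** *The instance $\mathcal I(\nu,k)$ has three stages, four trajectories, two state variables and encoding length polynomial in $\nu+k$. Under (C0)–(C2), the iteration counts on this instance satisfy the following bounds.*

1. *Nested Benders' decomposition with separate pools needs at most $2k+4$ iterations.*
2. *Nested Benders' decomposition with shared pools needs more than $2^\nu$ iterations.*
3. *RDDP needs more than $2^\nu$ iterations.*
4. *If $k\ge15\nu+16$, then SDDP needs more than $2^\nu$ iterations with probability at least $1-2^{-\nu}$.*

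*Proof.* *Separate pools.* By Lemma 3, as long as its visits add cuts, scenario $a$ collects the pieces

$$
\ell_{a+1,0},\quad \ell_{a,1,0},\dots,\ell_{a,1,k},\quad \ell_{a+1,N},\quad \ell_{a,N,0},\dots,\ell_{a,N,k}
$$

in this order. After these $2k+4$ pieces, nothing is added. A visit that adds nothing shows that the pool already yields the exact value of the scenario. The lower bound is thus exact after $2k+4$ backward passes.

For the other three schemes, Lemma 4 reduces the claims to the absence of escapes in the first $N$ iterations.

*Nested Benders' decomposition with shared pools.* The first iteration adds the four pieces $\ell_{a,0}$. By induction and Lemma 3(b), iteration $n+1$ visits the four points $v_{a,n}$ and adds the four pieces $\ell_{a,n}$. No escape occurs.

*RDDP.* We show by induction that the first $N$ visits are of type (a) or (b). Suppose that this is true so far, so that all trial points have been of the form $e_b$ or $v_{b,n}$. Let $n_a$ be the largest $n$ such that $v_{a,n}$ has been visited, with $n_a=0$ if there is none.

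Since $c_a$ is affine, $c_a+\overline{\mathcal Q}_3$ is the lower convex envelope of the values of $c_a+f$ at the past trial points. Its minimum $U_a$ over $P_a$ is at least the smallest of these values. It is at most any of the values that belong to points of $P_a$. Parts 4 and 5 of Lemma 2 therefore give

$$
U_a\ge3\ \text{ if } n_a=0,\qquad U_a=2-\frac{n_a}{N}+\tilde O(\eta)\ \text{ if } n_a\ge1 .
$$

RDDP maximizes $U_a$, so it selects a scenario with minimal $n_a$. If the pool contains no guide of this scenario, the visit is of type (a). Otherwise, the largest guide index is $n_{a+1}$, which satisfies $n_a\le n_{a+1}<N$. The target exceeds $n_a$, and the visit is of type (b).

*SDDP.* Let $D=5\nu+5$, so that $k\ge3D+1$. The probability that some $D$ consecutive iterations among the first $N$ miss a scenario is at most $4N(3/4)^D\le2^{-\nu}$. Assume that this does not happen, and suppose that the first escape occurs in iteration $i\le N$, in scenario $a$ with target $n$.

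The pieces $\ell_{a,n,1},\dots,\ell_{a,n,k}$ were added in $k$ different earlier iterations. Hence $\ell_{a,n}$ was in the pool throughout the $3D$ iterations before iteration $i$. Divide these into three blocks of length $D$. By Lemma 4, all indices stay below $N$ during these blocks.

The first block contains a visit to scenario $a-1$, after which the pool contains a main piece of family $a-1$ with index at least $n+1$. In the same way, the second block yields a main piece of family $a-2$ with index at least $n+2$. The third yields a main piece of family $a-3=a+1$ with index at least $n+3$. The target of scenario $a$ in iteration $i$ therefore exceeds $n$, a contradiction. □

For $k=0$, Theorem 2 compares at most four iterations with more than $2^\nu$. For $k=15\nu+16$, it compares at most $30\nu+36$ iterations with more than $2^\nu$ for all three schemes that share cuts.

**Remark 1 (Stochastic Programs).** Parts 1, 2 and 4 remain valid if the maximum over the four scenarios is replaced with their average. The pools for $\mathcal Q_3$ evolve in the same way, and (11) holds for every scenario. The effect thus also occurs in classical risk-neutral SDDP.

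**Remark 2 (Dependence on the Accuracy).** Let $k=15\nu+16$, and scale the costs so that $f$ and the functions $c_a$ are 1-Lipschitz. The gap in Lemma 4 becomes $\Omega(\eta^{13})=2^{-O(\nu)}$. The three schemes that share cuts can therefore need $\varepsilon^{-\Omega(1)}$ iterations for an $\varepsilon$-accurate lower bound. A bound polylogarithmic in $1/\varepsilon$ is impossible for them even if $T=3$, $d=2$ and $S=4$.

## 5. Polynomial Convergence Guarantee for One State Variable

We now assume that each $x_t$ has a single state variable $s_t$. The horizon and the number of other variables are arbitrary.

We split the optimality gap into one-stage residuals, as Efroni et al. (2019) and Leclère (2026) do. A Lipschitz constant would then give a bound polynomial in $1/\varepsilon$. We show instead that the relevant trial states lie in few intervals on which the cost to-go functions are almost affine.

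Consider any iteration after the first. Its *greedy policy* takes, at every node of the scenario tree, the decision obtained from the lower bounds at the start of the iteration. For SDDP, we may imagine that all of these decisions are fixed before the scenarios are sampled. Let $U$ be the largest total cost of the greedy policy, and fix a trajectory $\pi=(\xi_2,\dots,\xi_T)$ that attains it. Along $\pi$, define

$$
V_t=\sum_{\tau\le t}q_\tau^\top x_\tau+\mathcal Q_{t+1}(s_t),\qquad \underline V_t=\sum_{\tau\le t}q_\tau^\top x_\tau+\underline{\mathcal Q}_{t+1}(s_t).
$$

With separate pools, $\underline{\mathcal Q}_{t+1}$ refers to the node on $\pi$. We have $\underline V_1\le v^\star\le V_1$ and

$$
\underline V_t\le V_t\le U=\underline V_T ,
$$

where $V_t\le U$ holds because the greedy continuation cannot outperform the optimal one. We call the iteration *critical* if $\underline V_1<U$ and its forward pass follows $\pi$ through stage $T-1$.

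Let $B\ge1$ be such that, in every execution, all numbers $s_t$ and $\underline V_t$ are fractions whose numerators and denominators are at most $2^B$ in absolute value. For fixed $T$, we can choose $B$ polynomial in the encoding length. Indeed, by (C2) a primal or dual solution in stage $t$ is determined by $\dim x_t+1$ constraints, however many cuts there are. Backward induction therefore bounds the bit length of the cuts, and forward induction bounds that of the decisions.

For a critical iteration, let $G$ be the power of two with $G/2<\max_t(U-\underline V_t)\le G$. By telescoping, there is a stage $t<T$ with $\underline V_{t+1}-\underline V_t\ge G/(2T)$. We fix one and call $(\pi,G,t)$ the *type* of the iteration. There are $O(STB)$ types.

All numbers $\underline V_\tau$, $V_\tau$ and $v^\star$ lie in $[U-G,U]$. For $\tau=2,\dots,T$, this gives

$$
\underline{\mathcal Q}_\tau(s_{\tau-1})\ge\mathcal Q_\tau(s_{\tau-1})-G,\tag{12}
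$$

$$
Q_\tau(s_{\tau-1};\xi_\tau)\ge\underline Q_\tau(s_{\tau-1};\xi_\tau)\ge\mathcal Q_\tau(s_{\tau-1})-G,\tag{13}
$$

$$
q_\tau^\top x_\tau+\mathcal Q_{\tau+1}(s_\tau)\le\mathcal Q_\tau(s_{\tau-1})+G.\tag{14}
$$

Moreover, $\underline V_{t+1}-\underline V_t=\underline Q_{t+1}(s_t;\xi_{t+1})-\underline{\mathcal Q}_{t+1}(s_t)$. In nested Benders' decomposition and in SDDP, the backward pass of a critical iteration therefore raises $\underline{\mathcal Q}_{t+1}(s_t)$ by at least $G/(2T)$. This is the property that RDDP lacks in Section 3.

The next lemma combines a Whitney decomposition with an elementary Harnack-type inequality.

**Lemma 5 (Dyadic Cover).** *Let $I$ be the smallest closed interval containing a given set of states. The states can be covered by $O(B)$ intervals $J\subseteq I$ with the following property. If a convex function $\varphi$ satisfies $\varphi\le0$ on $I$ and $\varphi(s)\ge-H$ for some $s\in J$, then $\varphi\ge-2H$ on $J$.*

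*Proof.* Take the two endpoints of $I$ as degenerate intervals. For each endpoint and each $i\ge1$, take the points of $I$ whose distance from that endpoint is between $2^{-i-1}|I|$ and $2^{-i}|I|$. Distinct states differ by at least $2^{-2B}$, and $|I|\le2^{B+1}$. Hence only $O(B)$ of these intervals contain states.

For $s,s'\in J$ we have $2s-s'\in I$, and thus $2\varphi(s)\le\varphi(s')+\varphi(2s-s')\le\varphi(s')$. □

Fix a type $(\pi,G,t)$, and let $K_\tau=2^{\tau+1}-3$. For a group of critical iterations of this type, let $I$ be the smallest closed interval containing their states $s_\tau$. Let $A$ be the chord of $\mathcal Q_{\tau+1}$ over $I$, taken to be constant if $I$ is a point. We call the group *$\tau$-flat* if

$$
A-K_\tau G\le\mathcal Q_{\tau+1}\le A\quad\text{on } I .
$$

The second inequality always holds by convexity.

**Lemma 6 (Flat Groups).** *There is an absolute constant $c_0$ such that, for each $\tau=1,\dots,T-1$, the critical iterations of one type can be partitioned into at most $(c_0B)^{\tau-1}$ groups that are $\tau$-flat.*

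*Proof.* For $\tau=1$, take two iterations with extreme values of $s_1$. Let $x$ be a convex combination of their first-stage decisions, with state $s$. Then

$$
q_1^\top x+\mathcal Q_2(s)\ge v^\star\qquad\text{and}\qquad q_1^\top x+A(s)\le v^\star+G .
$$

All iterations of the type thus form a single 1-flat group.

Now take a $(\tau-1)$-flat group with chord $A$, and write $K=K_{\tau-1}$. Split the group according to the intervals $J$ of Lemma 5 for the states $s_{\tau-1}$. By (13), the convex function $Q_\tau(\cdot;\xi_\tau)-A\le0$ is at least $-(K+1)G$ at these states. It is therefore at least $-2(K+1)G$ on each $J$ that contains one of them.

Within a subgroup, take two iterations with extreme values of $s_\tau$, and let $A'$ be the corresponding chord of $\mathcal Q_{\tau+1}$. Let $(s,x)$ be a convex combination of their pairs $(s_{\tau-1},x_\tau)$, and let $s'$ be the state of $x$. Then $s\in J$, and $x$ is feasible for $(s,\xi_\tau)$. Hence

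$$
q_\tau^\top x+\mathcal Q_{\tau+1}(s')\ge A(s)-2(K+1)G .
$$

On the other hand,

$$
q_\tau^\top x+A'(s')\le A(s)+G,
$$

because both sides are affine and the inequality holds for the two iterations by (14). Subtraction gives $\mathcal Q_{\tau+1}(s')\ge A'(s')-(2K+3)G$. Since $2K+3=K_\tau$, the subgroup is $\tau$-flat. □

**Theorem 3 (One State Variable).** *Suppose that (A1)–(A3) and (C0)–(C2) hold and that every stage has one state variable. There is an absolute constant $c$ such that the iteration count of nested Benders' decomposition, with separate or shared pools, is at most $S(cB)^T$. The expected iteration count of SDDP is at most $S^2(cB)^T$. For fixed $T$, both bounds are polynomial in $S$ and the encoding length.*

*Proof.* Consider a $t$-flat group of type $(\pi,G,t)$, with interval $I$ and chord $A$, and let $H=(K_t+1)G$. Cover its states $s_t$ as in Lemma 5, and divide each interval $J$ into $8T(K_t+1)$ equal cells.

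For an iteration $i$ of the group with state $s^i\in J$, choose a cut that attains $\underline{\mathcal Q}_{t+1}(s^i)$ at the end of the iteration. Let $\varphi_i$ be this cut minus $A$. We have $\varphi_i\le0$ on $I$ because the cut is valid, and $\varphi_i(s^i)\ge-H$ by (12). By Lemma 5, $\varphi_i$ takes values in $[-2H,0]$ on $J$. Being affine, it varies by at most $G/(4T)$ on each cell.

Let $i<i'$ be two iterations of the group whose states lie in the same cell. The cut chosen for iteration $i$ is in the pool at the start of iteration $i'$. That iteration raises the lower bound at $s^{i'}$ by at least $G/(2T)$. Hence

$$
\varphi_{i'}(s^{i'})\ge\varphi_i(s^{i'})+\frac{G}{2T}\ge\varphi_i(s^i)+\frac{G}{4T}.
$$

All numbers $\varphi_i(s^i)$ lie in $[-H,0]$, so each cell accounts for at most $4T(K_t+1)+1$ iterations. The group thus has $O(BT^24^T)$ members.

By Lemma 6, the total number of critical iterations is at most

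$$
O(STB)\cdot(c_0B)^{T-2}\cdot O(BT^24^T)\le S(cB)^T-1
$$

for a suitable absolute constant $c$.

As long as the lower bound is not exact, we have $\underline V_1<v^\star\le U$. In nested Benders' decomposition, every such iteration after the first is critical. In SDDP, each is critical with conditional probability at least $1/S$. Summing over the iterations gives both bounds. □

**Remark 3 (Mixing RDDP and SDDP).** Remark 7 of GTW proposes to interleave RDDP with SDDP iterations. Suppose that the two alternate. The proof of Theorem 3 is unaffected by the additional cuts, so the polynomial bound for one state variable extends to the mixed scheme. With two state variables, mixing does not help. The proof of part 4 of Theorem 2 applies with $D=10\nu+10$ and $k=3D+1$.

## 6. Conclusions

Each of the two features that distinguish RDDP from nested Benders' decomposition can cause an exponential slowdown on three-stage problems with at most four trajectories. Scenario selection by upper bounds can do so with one state variable. Cut sharing can do so with two state variables. With one state variable and a fixed horizon, nested Benders' decomposition and SDDP remain polynomial despite sharing their cuts.

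Our instances contain exponentially large coefficients, and they do not contradict the good numerical performance reported by GTW. They show that a guarantee comparable to Theorem 3 requires a change to the algorithm or a further assumption. We have not determined whether small random perturbations of the data suffice. It would also be useful to find a rule for exchanging cuts that keeps the benefits of sharing over long horizons and provably avoids the behavior of Section 4.

## References

Barros, P., V. Guigues, J. Liang, R. D. C. Monteiro. 2026. Dimension-free complexity guarantees for dual dynamic programming. arXiv:2606.10203.

Ben-Tal, A., A. Nemirovski. 2001. On polyhedral approximations of the second-order cone. *Mathematics of Operations Research* **26**(2) 193–205.

Birge, J. R. 1985. Decomposition and partitioning methods for multistage stochastic linear programs. *Operations Research* **33**(5) 989–1007.

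Bogomolov, Y., S. Fiorini, A. Maksimenko, K. Pashkovich. 2015. Small extended formulations for cyclic polytopes. *Discrete & Computational Geometry* **53**(4) 809–816.

Efroni, Y., N. Merlis, M. Ghavamzadeh, S. Mannor. 2019. Tight regret bounds for model-based reinforcement learning with greedy policies. *Advances in Neural Information Processing Systems* **32**.

Forcier, M., V. Leclère. 2023. Trajectory following dynamic programming algorithms without finite support assumptions. *Journal of Convex Analysis* **30**(3).

Georghiou, A., A. Tsoukalas, W. Wiesemann. 2019. Robust dual dynamic programming. *Operations Research* **67**(3) 813–830.

Infanger, G., D. P. Morton. 1996. Cut sharing for multistage stochastic linear programs with interstage dependency. *Mathematical Programming* **75**(2) 241–256.

Kaibel, V., K. Pashkovich. 2011. Constructing extended formulations from reflection relations. *Integer Programming and Combinatorial Optimization*. Springer, 287–300.

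Lan, G. 2022. Complexity of stochastic dual dynamic programming. *Mathematical Programming* **191** 717–754.

Leclère, V. 2026. SDDP has polynomial iteration complexity in the horizon. arXiv:2610.12713.

Nesterov, Y. 2004. *Introductory Lectures on Convex Optimization*. Kluwer.

Pereira, M. V. F., L. M. V. G. Pinto. 1991. Multi-stage stochastic optimization applied to energy planning. *Mathematical Programming* **52** 359–375.

Zhang, B. H., T. Sandholm. 2024. Exponential lower bounds on the double oracle algorithm in zero-sum games. arXiv:2405.06797.

Zhang, S., X. A. Sun. 2020. On distributionally robust multistage convex optimization: New algorithms and complexity analysis. arXiv:2010.06759.

Zhang, S., X. A. Sun. 2022. Stochastic dual dynamic programming for multistage stochastic mixed-integer nonlinear optimization. *Mathematical Programming* **196** 935–985.
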